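# Constraint Control of an Ideal Fluid: Exact Controllability at Fixed Energy with Two Steering Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Suslov's problem for infinite-dimensional groups, with one scalar constraint $\langle\xi,v\rangle=0$ as the only means of control. The direction $\xi$ is steered through finitely many parameters, the reaction is dictated by Lagrange-d'Alembert's principle, and no work is done. We treat first a general Euler-Poincaré equation obeying the usual energy estimates, and then the incompressible Euler equations on $\mathbb R^d$ or $\mathbb T^d$, $d=2,3$. For an explicit two-parameter constraint with a Gaussian profile, any $H^\infty$ velocity field can be brought exactly to any other of the same nonzero energy, in any prescribed time. The steering is $1/2$-Hölder continuous and smooth before the final instant, with no bound on its speed. Both numbers are optimal: with one continuously varying parameter, or with Hölder exponent above $1/2$, the reachable set is meagre. On $\mathbb R^d$, every nonzero smooth compactly supported profile gives approximate controllability at fixed energy, with smooth steering of $d+1$ parameters.

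## 1 Introduction

A mechanical system can be controlled by applying forces to it, and for nonholonomic systems this is a large subject [1]. It can also be controlled by moving its constraints. Moving holonomic constraints, which generally exchange energy with the system, are analysed in [2, 3].

Putkaradze and Rogers [4] proposed a weaker mechanism. In Suslov's problem the reduced velocity $v$ of a system on a Lie group obeys one condition $\langle\xi,v\rangle=0$, and they took $\xi(t)$ as the control. The controller does not choose the magnitude of the reaction, and the reaction does no work. For the rigid body they proved controllability on the energy surface when the inertia tensor is spherical, and accessibility otherwise. They also raised the question of how controllability depends on the dimension and geometry of the constraint relative to those of the system.

If $\xi(t)$ may be any vector, it can be aligned with the force required by a desired trajectory, wherever that force is nonzero [4, Section 5.1]. This uses about as many inputs as there are degrees of freedom. We ask how many inputs are really needed. For Euler-Poincaré equations satisfying standard energy estimates, and with no bound on the steering speed, two suffice even when there are infinitely many degrees of freedom.

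The main example is an ideal fluid, whose configuration space is the group of volume-preserving diffeomorphisms [5]. Suslov's problem becomes
$$
\begin{gathered}
\partial_tv+v\cdot\nabla v+\nabla\mathsf p=\lambda(t)\,\rho(x-c(t))\,\nu(t),\qquad \operatorname{div}v=0,\\
\int\rho(x-c(t))\,\nu(t)\cdot v(t,x)\,dx=0 .
\end{gathered}\tag{1.1}
$$
We call this constraint a *vane* with profile $\rho$, centre $c$ and normal $\nu$. It forbids a mean flow along $\nu$, and $\lambda$ is its Lagrange multiplier. On $\mathbb R^d$ and $\mathbb T^d$, $d=2,3$, we prove the following for $H^\infty$ velocity fields of a fixed nonzero energy.

1. A Gaussian vane, with centre and normal each confined to an explicit curve, gives exact controllability in every positive time. The two inputs are $C^{1/2}$ on $[0,T]$ and smooth on $[0,T)$. On the way, the fluid can follow as closely as desired any smooth path compatible with the constraint and the energy.
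2. No smooth finite-parameter family of constraints gives exact controllability with $C^\alpha$ inputs, $\alpha>1/2$. No one-parameter family does so with continuous inputs.
3. If the centre is free and $\hat\rho\neq0$ almost everywhere (everywhere, on the torus), smooth inputs give approximate controllability. On $\mathbb R^d$ this covers every nonzero $\rho\in C_c^\infty$.

As in [4], the state consists of the velocity and the constraint. The group element is not prescribed.

Infinite-dimensional nonholonomic systems, including those of Suslov type, are surveyed by Abanov and Khesin [6]. We know of no earlier result on controlling such a system through its constraint. For the Euler equations, Coron [7] and Glass [8] obtained exact controllability with infinite-dimensional boundary controls. Forces in a fixed finite-dimensional space give approximate controllability, by Agrachev and Sarychev [9] and Nersisyan [10]. Integrable forces of that kind do not give exact controllability, by Shirikyan [11] and [10]; this obstruction, like our second result, is in the spirit of Ball, Marsden and Slemrod [12]. In these works, and in the theory of mobile actuators [13], the controller chooses an amplitude and may supply energy. In (1.1) it can do neither.

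Several classical ideas enter the proof. A moving constraint transports the velocity by Kato's connection [14]. Its holonomy [15] serves as a control, as in holonomic quantum computation [16, 17]. Lie brackets are generated by fast oscillations, following Kurzweil and Jarník [18] and Liu [19]. The exponent $1/2$ is the threshold of Young's integral [20, 21], at which widely separated scales can accumulate area. The new step is that two parameters, perturbed arbitrarily little in $C^{1/2}$, reproduce every smooth finite-rank gyroscopic force on the constraint hyperplane. The approximation holds in a norm of smoothing operators, which is strong enough to pass through the Euler nonlinearity.

Section 2 fixes the setting and collects some tools. Section 3 derives the equations of motion and proves the positive and negative results for a general group. Section 4 applies them to the fluid, and Section 5 discusses what remains open.

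## 2 Background: Euler-Poincaré Equations, Plane Rotations, and Hölder Paths

### 2.1 The Euler-Poincaré Equation on a Scale of Hilbert Spaces

Consider a group with Lie algebra $\mathfrak g$ and one-sided invariant kinetic energy $\frac12\langle v,v\rangle$. When this inner product is used to identify momenta with velocities, the Euler-Poincaré equation reads $\dot v=B(v,v)$, with $B:\mathfrak g\times\mathfrak g\to\mathfrak g$ symmetric and bilinear.

We use only the following analytic structure. Let $H^0$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and let $\Lambda\ge I$ be self-adjoint. For integers $s\ge0$, let $H^s$ be the domain of $\Lambda^s$, with $\langle v,w\rangle_s=\langle\Lambda^sv,\Lambda^sw\rangle$ and norm $\|\cdot\|_s$. We take $\mathfrak g=\bigcap_sH^s$ with its Fréchet topology. Orthogonality and adjoints refer to $H^0$. The next property is assumed throughout.

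**Property 2.1.** There is an integer $m\ge0$ such that, for all $v,w\in\mathfrak g$ and $s\ge0$,
$$\langle B(v,v),v\rangle=0,\tag{2.1}$$
$$\|B(v,w)\|_s\le C_s\|v\|_{s+m}\|w\|_{s+m},\tag{2.2}$$
$$|\langle B(v,w),w\rangle_s|\le C_s\|v\|_{s+m}\|w\|_s^2,\tag{2.3}$$
$$|\langle B(v,v),v\rangle_s|\le C_s\|v\|_m\|v\|_s^2.\tag{2.4}$$

Every finite-dimensional group qualifies, with $\Lambda=I$. Differentiating (2.1) gives $\langle B(w,w),z\rangle=-2\langle B(z,w),w\rangle$. Hence, by (2.3) and polarization,
$$|\langle B(v,w),z\rangle|\le C\|v\|_0\|w\|_0\|z\|_m.\tag{2.5}$$

### 2.2 Smoothing Operators and Plane Rotations

Let $\mathcal S$ consist of the operators $X$ on $H^0$ for which all the norms
$$|X|_s=\|X\|_{H^0\to H^s}+\|X^*\|_{H^0\to H^s}$$
are finite. Each is a Banach algebra norm, and we adjoin a unit when necessary. For $x,y\in\mathfrak g$ put
$$(x\wedge y)z=\langle y,z\rangle x-\langle x,z\rangle y .$$
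This operator is skew, and $|x\wedge y|_s\le4\|x\|_s\|y\|_s$. For a subspace $E$, the span of all $x\wedge y$ with $x,y\in E$ is written $E\wedge E$. For skew $X\in\mathcal S$,
$$[X,x\wedge y]=Xx\wedge y+x\wedge Xy.\tag{2.6}$$

**Lemma 2.2.** *Let $\mathfrak h\subset\mathcal S$ be a Lie algebra of skew operators. Suppose $E_0\subset\mathfrak g$ has finite dimension at least three and $E_0\wedge E_0\subset\mathfrak h$. Then $E=\{x\in\mathfrak g:\ x\wedge E_0\subset\mathfrak h\}$ contains $E_0$ and satisfies $E\wedge E\subset\mathfrak h$ and $\mathfrak hE\subset E$.*

*Proof.* Clearly $E=E_0\oplus(E\cap E_0^\perp)$. For $x,y\in E\cap E_0^\perp$ and a unit vector $e\in E_0$, we have $[x\wedge e,y\wedge e]=y\wedge x$. Hence $E\wedge E\subset\mathfrak h$.

Take $X\in\mathfrak h$ and orthonormal $e,e',e''\in E_0$. Let $z,z'$ be the components of $Xe,Xe'$ orthogonal to $E_0$. By (2.6) applied to $e\wedge e'$, the operator $z\wedge e'+e\wedge z'$ lies in $\mathfrak h$. So does
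$$[e''\wedge e',\ z\wedge e'+e\wedge z']=z\wedge e''.$$
Brackets with $E_0\wedge E_0$ now give $z\in E$, so $XE_0\subset E$. Finally, for $x\in E$ and $e\in E_0$,
$$Xx\wedge e=[X,x\wedge e]-x\wedge Xe\in\mathfrak h,$$
so $Xx\in E$. ∎

### 2.3 Hölder Paths and Young's Inequality

Write $[\eta]_\alpha=\sup_{t\ne t'}|\eta(t)-\eta(t')|/|t-t'|^\alpha$. Multiplying the two obvious bounds on an increment gives
$$[\eta]_{1/2}^2\le2\|\eta\|_\infty\|\dot\eta\|_\infty.\tag{2.7}$$

If $\eta$ is Lipschitz, $\eta_n\to0$ uniformly and $[\eta_n]_{1/2}\le\delta$, then
$$\limsup_n\,[\eta+\eta_n]_{1/2}\le\max\{[\eta]_{1/2},\delta\}.\tag{2.8}$$
Indeed, the Hölder quotient is at most $\operatorname{Lip}(\eta)\sqrt\tau+\delta$ when $|t-t'|\le\tau$, and at most $[\eta]_{1/2}+2\|\eta_n\|_\infty/\sqrt\tau$ otherwise. Let $n\to\infty$ and then $\tau\to0$.

We also use Young's inequality [20], [21, Chapter 4]. If $\alpha>1/2$, $X$ is a smooth Banach-valued path and $y$ is a smooth scalar path, then
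$$\Big|\int_{t'}^t\big(X(\tau)-X(t')\big)\dot y(\tau)\,d\tau\Big|\le C_\alpha[X]_\alpha[y]_\alpha|t-t'|^{2\alpha},\tag{2.9}$$
with the seminorms taken on $[t',t]$.

## 3 Suslov's Control Problem for a General Group

### 3.1 Derivation of the Steered Equations of Motion

Let $U\subset\mathbb R^p$ be open and connected, and let $\xi:U\to\mathfrak g$ be smooth with $\|\xi\|_0=1$. For a steering path $u(t)$, Lagrange-d'Alembert's principle gives
$$\dot v=B(v,v)+\lambda\,\xi(u),\qquad\langle\xi(u),v\rangle=0.\tag{3.1}$$
Differentiating the constraint yields $\lambda=-\langle B(v,v),\xi\rangle-\langle\dot\xi,v\rangle$. Let $P_u$ be the orthogonal projection onto $\xi(u)^\perp$, and put $K_u(w)=\partial_w\xi(u)\wedge\xi(u)$ for $w\in\mathbb R^p$. For initial data satisfying the constraint, (3.1) is equivalent to
$$\dot v=K_u(\dot u)v+P_uB(v,v).\tag{3.2}$$

**On the conserved quantities.** Since $K_u(\dot u)\xi=\dot\xi$, equation (3.2) preserves $\langle\xi,v\rangle$. When this vanishes, it also preserves $\|v\|_0$. We therefore fix $r>0$ and define
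$$\Sigma=\{v\in\mathfrak g:\|v\|_0=r\},\qquad M_u=\Sigma\cap\xi(u)^\perp,\qquad M=\{(u,v):v\in M_u\}.$$

**On the existence of solutions.** For smooth $u$, estimates (2.3)–(2.5) give, for solutions $v,v'$,
$$\frac d{dt}\|v\|_s^2\le C(1+\|v\|_m)\|v\|_s^2,\qquad
\frac d{dt}\|v-v'\|_0^2\le C(\|v\|_m+\|v'\|_m)\|v-v'\|_0^2 .$$
The usual energy method [22, Chapter 3] applies, with the spectral projections of $\Lambda$ as mollifiers. The truncated solutions are bounded in every $H^s$ on a common interval and are Cauchy in $H^0$, so they converge in $\mathfrak g$. Thus (3.2) has a unique smooth $\mathfrak g$-valued solution, which continues as long as $\|v\|_m$ stays bounded.

**Definition 3.1.** A *motion* on $[0,T]$ is a continuous curve $(u,v):[0,T]\to M$ that is smooth on $[0,T)$ and solves (3.2) there. It is a *smooth motion* if it is smooth on $[0,T]$.

Our positive results rest on two properties of $\xi$. Put $g_{ij}=\langle\partial_i\xi,\partial_j\xi\rangle$. For an immersion with $p=2$, the mean curvature vector $h$ is the component of $\sum g^{ij}\partial_i\partial_j\xi$ orthogonal to $\xi,\partial_1\xi,\partial_2\xi$.

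**Property 3.2.** The vectors $\partial_1\xi,\dots,\partial_p\xi$ are everywhere independent. Moreover, either $p\ge3$, or $p=2$ and $h$ vanishes nowhere.

**Property 3.3.** At each $u\in U$, the derivatives $\partial^\beta\xi(u)$, $|\beta|\ge0$, span a dense subspace of $\mathfrak g$.

If $\xi=\tilde\xi/\|\tilde\xi\|_0$, these can be checked on $\tilde\xi$. The derivatives of the two maps up to any order have the same span, and the normal components of their second derivatives differ by the factor $\|\tilde\xi\|_0$.

**Remark 3.4 (On the existence of two-parameter families).** If $4\le\dim\mathfrak g\le\infty$, both properties can be met with $p=2$. Choose orthonormal $x_0,x_1,\dots$ with dense span in $\mathfrak g$, and put
$$\tilde\xi=x_0+u_2x_1+\sum_{k\ge1}\frac{u_1^k\,x_{k+1}}{k!\,\|x_{k+1}\|_k}.$$
The projections of $\tilde\xi,\partial_1\tilde\xi,\partial_2\tilde\xi$ to $\operatorname{span}(x_0,x_1,x_2)$ are independent. The only nonzero second derivative is $\partial_1^2\tilde\xi$, which never vanishes and projects to zero. This gives Property 3.2. The series is entire in every $H^s$, so a continuous functional annihilating all derivatives at one point annihilates every $x_k$. This gives Property 3.3.

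### 3.2 Derivation of the Averaged Equations of Motion

In this subsection $B$ plays no part. An *operator field* is a smooth map from $U$ to the skew elements of $\mathcal S$. For a smooth path $u:[0,T]\to U$ and a smooth time-dependent operator field $Z(t,u)$, let $R[u,Z]$ solve
$$\dot R=\big(K_u(\dot u)+Z(t,u)\big)R,\qquad R(0)=I.$$
Its values are orthogonal operators in $I+\mathcal S$. The propagator $R[u,0](t)$ maps $\xi(u(0))$ to $\xi(u(t))$.

**Lemma 3.5.** *Let $w_1,w_2\in\mathbb R^p$, let $A_1,A_2$ be operator fields, and let $a_1,a_2\in C_c^\infty(0,T)$. Put $L_j=K(w_j)+A_j$ and*
$$\eta_n=n^{-1/2}(a_1\sin nt\;w_1-a_2\cos nt\;w_2),\qquad Z_n=n^{1/2}(a_1\cos nt\;A_1+a_2\sin nt\;A_2).$$
*Then, uniformly on $[0,T]$ and in every norm $|\cdot|_s$,*
$$R[u+\eta_n,Z+Z_n]\longrightarrow R\Big[u,\ Z+\tfrac12a_1a_2\big(\partial_{w_1}L_2-\partial_{w_2}L_1-[L_1,L_2]\big)\Big].\tag{3.3}$$

*Proof.* Call the two sides $R_n$ and $S$, and write $\dot S=GS$. Put $\zeta=n^{1/2}\eta_n$ and
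$$W_n=n^{-1/2}\big(a_1\sin nt\;L_1(u)-a_2\cos nt\;L_2(u)\big).$$
Taylor expansion about $u(t)$ gives $\dot R_n=(\dot W_n+Y_n)R_n$, where
$$Y_n=K_u(\dot u)+Z(t,u)+a_1\cos nt\;\partial_\zeta L_1+a_2\sin nt\;\partial_\zeta L_2+O(n^{-1/2}).$$
Then $S_n=(I-W_n)R_n$ satisfies $S_n(0)=I$ and $\dot S_n=G_nS_n$, with
$$G_n=Y_n-W_n\dot W_n+O(n^{-1/2}).$$

The $G_n$ are uniformly bounded. Up to $O(n^{-1/2})$, they are trigonometric polynomials in $nt$ with fixed smooth coefficients. The mean of $W_n\dot W_n$ is $\frac12a_1a_2[L_1,L_2]$, and the oscillating terms of $Y_n$ have mean $\frac12a_1a_2(\partial_{w_1}L_2-\partial_{w_2}L_1)$. Hence $\int_0^t(G_n-G)\to0$ uniformly. In the identity
$$S_n-S=\int_0^tG_n(S_n-S)+\int_0^t(G_n-G)S,$$
the last term tends to zero after an integration by parts. Gronwall's inequality gives $S_n\to S$, and so $R_n\to S$. ∎

**Definition 3.6.** An operator field $A$ is *realizable* if the following holds for all $T,u,Z$ as above, all $a\in C_c^\infty(0,T)$, all $s$ and all $\varepsilon>0$. There is $\eta\in C_c^\infty((0,T),\mathbb R^p)$ such that $u+\eta$ lies in $U$ and
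$$[\eta]_{1/2}<\varepsilon,\qquad\sup_t\big|R[u+\eta,Z]-R[u,Z+aA]\big|_s<\varepsilon.$$

Note that $\|\eta\|_\infty\le\sqrt T\,[\eta]_{1/2}$. Since $u$ and $Z$ are arbitrary, a finite sum $\sum a_j(t)A_j(u)$ of realizable fields can be replaced by steering one term at a time.

On maps $x:U\to\mathfrak g$ and on operator fields, define covariant derivatives
$$D_wx=\partial_wx-K(w)x,\qquad D_wA=\partial_wA-[K(w),A].$$
If $x\perp\xi$, then $D_wx=P\,\partial_wx$. By (2.6), $D_w(x\wedge y)=D_wx\wedge y+x\wedge D_wy$.

**Lemma 3.7.** *The realizable fields form a $C^\infty(U)$-module that is closed under commutators and covariant derivatives and contains every $\partial_i\xi\wedge\partial_j\xi$.*

*Proof.* Sums were discussed above, and a smooth factor depending on $u(t)$ can be absorbed into $a(t)$. Given $a$, fix $b\in C_c^\infty(0,T)$ equal to one on its support.

*Commutators.* In Lemma 3.5 take $w_1=w_2=0$, $a_1=2a$, $a_2=b$, with $A_1,A_2$ realizable. The added term in the limit is $-a[A_1,A_2]$. Fix $n$ large and replace $Z_n$ by steering.

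*Covariant derivatives.* Take $(w_1,A_1)=(w,0)$, $(w_2,A_2)=(0,A)$, $a_1=\delta b$ and $a_2=2a/\delta$. The added term is $aD_wA$. By (2.7), $[\eta_n]_{1/2}\le C\delta$ uniformly in $n$. Choose $\delta$ small, then $n$ large, and then replace $Z_n$ by steering about $u+\eta_n$.

*Curvature.* Write $K_i=\partial_i\xi\wedge\xi$. Differentiation and (2.6) give
$$\partial_iK_j-\partial_jK_i=-2\,\partial_i\xi\wedge\partial_j\xi,\qquad[K_i,K_j]=-\partial_i\xi\wedge\partial_j\xi.$$
Put $A=-\partial_i\xi\wedge\partial_j\xi$. In Lemma 3.5 let $w_1,w_2$ be the $i$th and $j$th coordinate vectors, and take $A_1=A_2=0$, $a_1=2aN^{-1/2}$, $a_2=bN^{-1/2}$. The added term is $aA/N$, and $[\eta_n]_{1/2}\le CN^{-1/2}$ with $C$ depending only on $a,b$. Fix $N$ with $CN^{-1/2}<\varepsilon$.

Starting from $\eta^{(0)}=0$, define $\eta^{(k+1)}=\eta^{(k)}+\eta_{n_k}$ for $0\le k<N$. If $n_k$ is large enough, (2.8) preserves the bound $[\eta^{(k+1)}]_{1/2}<\varepsilon$. Also, by (3.3), the propagators
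$$R\big[u+\eta^{(k+1)},Z+(1-\tfrac{k+1}N)aA\big]\quad\text{and}\quad R\big[u+\eta^{(k)},Z+(1-\tfrac kN)aA\big]$$
then differ by less than $\varepsilon/N$. The path $\eta^{(N)}$ has the required properties. ∎

We now determine what these operations generate.

**On the role of the mean curvature.** Assume Property 3.2, and orthonormalize $\partial_1\xi,\dots,\partial_p\xi$ to obtain smooth fields $e_1,\dots,e_p$. All $e_i\wedge e_j$ are realizable. If $p\ge3$, let $E_0(u)$ be the span of the $e_i(u)$.

If $p=2$, choose vector fields $w_i$ on $U$ with $\partial_{w_i}\xi=e_i$. Let $b_{ij}$ be the component of $\partial_{w_i}e_j$ orthogonal to $\xi,e_1,e_2$. Then $b_{12}=b_{21}$ and $b_{11}+b_{22}=h$. For $J=e_1\wedge e_2$ we have $Je_1=-e_2$, $Je_2=e_1$, and
$$D_{w_i}J=b_{i1}\wedge e_2+e_1\wedge b_{i2},\qquad[J,D_{w_2}J]=b_{21}\wedge e_1-e_2\wedge b_{22}.$$
Therefore
$$D_{w_1}J+[J,D_{w_2}J]=h\wedge e_2,\qquad[J,h\wedge e_2]=h\wedge e_1.$$
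In this case let $E_0(u)=\operatorname{span}(e_1,e_2,h)$.

Let $\mathfrak h_u$ be the Lie algebra of values at $u$ of realizable fields. In both cases,
$$\dim E_0(u)\ge3,\qquad E_0(u)\wedge E_0(u)\subset\mathfrak h_u.\tag{3.4}$$

**On the higher derivatives.** Fix $u$, and let $E$ be the subspace given by Lemma 2.2 for (3.4). We claim that every iterated covariant derivative $D^\beta e_i(u)$, with $\beta$ a word in the coordinate directions, lies in $E$.

This is true for the empty word. Suppose it holds for words shorter than $\beta$, and take $j\ne i$. In the Leibniz expansion of $D^\beta(e_i\wedge e_j)\in\mathfrak h_u$, all intermediate terms lie in $E\wedge E\subset\mathfrak h_u$. Hence
$$X=D^\beta e_i\wedge e_j+e_i\wedge D^\beta e_j\in\mathfrak h_u.$$
Now $Xe_j\in E$, and $Xe_j-D^\beta e_i\in\operatorname{span}(e_i,e_j)$. The claim follows.

The $C^\infty(U)$-span of $\xi$ and the $D^\beta e_i$ is closed under $\partial_w=D_w+K(w)$, so it contains all partial derivatives of $\xi$. Under Property 3.3, the vectors $D^\beta e_i(u)$ therefore span a dense subspace of $\mathfrak g\cap\xi(u)^\perp$. Consequently $x\wedge y$ lies in the closure of $\mathfrak h_u$ for all $x,y\in\mathfrak g\cap\xi(u)^\perp$.

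**On time-dependent forces.** Let $A(t)$ be a finite sum of terms $x(t)\wedge y(t)$, with $x,y$ smooth and orthogonal to $\xi(u(t))$. Fix $s$ and $\delta>0$. Near any given time, some realizable field evaluated at $u(t)$ is within $\delta$ of $A(t)$ in $|\cdot|_s$. A partition of unity, cut off near $0$ and $T$, gives $a_j\in C_c^\infty(0,T)$ and realizable $A_j$ with
$$\int_0^T\Big|\sum_ja_j(t)A_j(u(t))-A(t)\Big|_s\,dt\le\delta\big(T+\max_t|A(t)|_s\big).$$
By Gronwall's inequality, $R[u,\sum a_jA_j]\to R[u,A]$ uniformly in $|\cdot|_s$ as $\delta\to0$. Replacing the sum by steering, we arrive at the following statement.

**Proposition 3.8 (On the realization of gyroscopic forces).** *Assume Properties 3.2 and 3.3. Let $u:[0,T]\to U$ be smooth, and let $A(t)$ be a finite sum of terms $x(t)\wedge y(t)$ with smooth $x(t),y(t)\in\mathfrak g\cap\xi(u(t))^\perp$. For every $s$ there are $\eta_n\in C_c^\infty((0,T),\mathbb R^p)$ such that*
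$$[\eta_n]_{1/2}\to0,\qquad\sup_t\big|R[u+\eta_n,0]-R[u,A]\big|_s\to0.$$

### 3.3 Trajectory Tracking and Exact Controllability

To restore the nonlinearity we need an estimate that does not involve the steering speed.

**Lemma 3.9.** *Let $s\ge m$, let $u(t)$ and a skew $A(t)\in\mathcal S$ be smooth, and let $v$ be a smooth solution on $[0,T]$ of*
$$\dot v=\big(K_u(\dot u)+A\big)v+\mu P_uB(v,v).$$
*Suppose that $\mu_n\to\mu$, that smooth paths $u_n$ tend uniformly to $u$, and that $R[u_n,0]\to R[u,A]$ uniformly in $|\cdot|_{s+m}$. Then, for large $n$, the solution of*
$$\dot v_n=K_{u_n}(\dot u_n)v_n+\mu_nP_{u_n}B(v_n,v_n),\qquad v_n(0)=v(0),$$
*exists on $[0,T]$, and $v_n\to v$ uniformly in $H^s$.*

*Proof.* Write $R[u,A]=R=I+Q$ and $R^*P_u=I+V$, and put $y=R^*v$. Then
$$\dot y=\mu(I+V)B(v,v),\qquad v=y+Qy.\tag{3.5}$$
Define $Q_n,V_n,y_n$ in the same way from $R[u_n,0]$. By assumption,
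$$\delta_n=|\mu_n-\mu|+\sup_t\big(|Q_n-Q|_{s+m}+|V_n-V|_s\big)\to0.$$

Put $z=y_n-y$. Then $v_n-v=z+q$, where $q=Q_nz+(Q_n-Q)y$. Since $Q_n$ is smoothing,
$$\|q\|_{s+m}\le C(\|z\|_0+\delta_n).$$
The difference of the nonlinear terms is
$$\Delta=B(v_n,v_n)-B(v,v)=B(z,z)+2B(v+q,z)+B(q,2v+q).$$
Suppose $\|z\|_s\le1$. Applying (2.4), (2.3) and (2.2) to these three terms, respectively, gives
$$|\langle\Delta,z\rangle_s|\le C(\|z\|_s^2+\delta_n^2).$$
Also $\|V_n\Delta\|_s\le C\|\Delta\|_0\le C(\|z\|_s+\delta_n)$, by (2.2) and $s\ge m$.

By (3.5), $\dot z=\mu_n(I+V_n)\Delta+O(\delta_n)$ in $H^s$. Hence
$$\frac d{dt}\|z\|_s^2\le C(\|z\|_s^2+\delta_n^2),\qquad z(0)=0.$$
Thus $\|z\|_s\le C\delta_n$. For large $n$ the bound $\|z\|_s\le1$ persists and $\|v_n\|_m$ stays bounded, so the solution reaches time $T$. ∎

**On tracking.** Assume Properties 3.2 and 3.3, and let $(u_d,v_d):[0,T]\to M$ be any smooth curve. Its defect
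$$f=\dot v_d-K_{u_d}(\dot u_d)v_d-P_{u_d}B(v_d,v_d)$$
is orthogonal to $\xi(u_d)$ and to $v_d$. This follows by differentiating the two conditions that define $M$ and using (2.1). Therefore
$$A=r^{-2}f\wedge v_d$$
is covered by Proposition 3.8 and satisfies $Av_d=f$. So $v_d$ solves the first equation of Lemma 3.9 with $\mu=1$.

Combining the two results gives, for any $s$ and $\varepsilon>0$, a smooth motion starting at $(u_d(0),v_d(0))$ with $u-u_d$ compactly supported in $(0,T)$ and
$$[u-u_d]_{1/2}<\varepsilon,\qquad\sup_t\|v-v_d\|_s<\varepsilon.\tag{3.6}$$

**On reaching the terminal state exactly.** Put $t_j=(1-2^{-j})T$ and $\varepsilon_j=2^{-j-1}\varepsilon$. Let $\chi_j$ be affine on $[t_j,t_{j+1}]$, decreasing from one to zero. If $\|e\|_0<r/2$ and $v_d(t_j)+e\in M_{u_d(t_j)}$, define
$$v_e=r\,\frac{v_d+\chi_jP_{u_d}e}{\|v_d+\chi_jP_{u_d}e\|_0}.$$
Then $(u_d,v_e)$ is a smooth curve in $M$, and $v_e$ joins $v_d(t_j)+e$ to $v_d(t_{j+1})$. There is $\delta_j\in(0,r/2)$ such that $\|e\|_{s+j}<\delta_j$ implies $\|v_e-v_d\|_{s+j}<\varepsilon_j/2$ on this interval.

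Suppose the motion has been built up to $t_j$, with $u(t_j)=u_d(t_j)$ and with an error $e=v(t_j)-v_d(t_j)$ satisfying $\|e\|_{s+j}<\delta_j$. This holds for $j=0$ with $e=0$. On $[t_j,t_{j+1}]$, track $(u_d,v_e)$ as in (3.6), with Sobolev index $s+j+1$ and accuracy $\min\{\varepsilon_j/2,\delta_{j+1}\}$. The inductive hypothesis then holds at $t_{j+1}$, and
$$\|v-v_d\|_{s+j}<\varepsilon_j\quad\text{on }[t_j,t_{j+1}].$$

The steering corrections are compactly supported in disjoint open intervals, and their Hölder seminorms have sum less than $\varepsilon$. Hence $u$ is smooth on $[0,T)$, extends continuously with $u(T)=u_d(T)$, and satisfies $[u-u_d]_{1/2}<\varepsilon$. The last display shows that $v(t)\to v_d(T)$ in every Sobolev norm.

It remains to see that any two states $(u_0,v_0),(u_1,v_1)$ are joined by a smooth curve in $M$. Choose a smooth $u_d$ from $u_0$ to $u_1$ and put $R=R[u_d,0]$. Join $v_0$ to $R(T)^*v_1$ by an arc $y(t)$ of a great circle in $M_{u_0}$, and take $v_d=Ry$. This completes the proof of the main result.

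**Theorem 3.10 (On the exact controllability of Suslov's problem).** *Assume Properties 2.1, 3.2 and 3.3, and let $T>0$.*

1. *Any two states of $M$ are joined by a motion on $[0,T]$ with $u\in C^{1/2}([0,T])$.*
2. *For every smooth curve $(u_d,v_d):[0,T]\to M$, every $s$ and every $\varepsilon>0$, there is a motion with the same initial and terminal states that satisfies (3.6).*
3. *If the exact terminal condition on $v$ is dropped in part 2, the motion can be chosen smooth.*

**Remark 3.11 (On two special cases).** The desired steering $u_d$ may be constant. An arbitrarily small $C^{1/2}$ vibration of the constraint then suffices to follow any smooth curve in $M_{u_d}$.

For the rigid body of [4], with $\dim\mathfrak g=3$ and $\xi$ a two-parameter immersion, we have $h=0$. However, $\xi^\perp\wedge\xi^\perp$ is then spanned by $\partial_1\xi\wedge\partial_2\xi$. Proposition 3.8 follows directly from Lemma 3.7, so the theorem also holds there, for every inertia tensor.

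### 3.4 Obstructions for Smoother Steering and for One Parameter

Now let $\xi$ be any smooth family, assume that $\Lambda$ is unbounded, and fix $v_0\in\Sigma$. We consider motions with $v(0)=v_0$ in two cases: either $u$ is Hölder with some exponent above $1/2$, or $p=1$.

Let $U_N$ be a compact exhaustion of $U$. For $N\ge2$, let $\mathcal C_N$ consist of the motions with $T\le N$, $u([0,T])\subset U_N$ and $\sup_t\|v\|_m\le N$. In the first case require also that $[u]_\alpha\le N$ for $\alpha=\frac12+\frac1N$. Each motion under consideration lies in some $\mathcal C_N$. Constants below depend on $N$, $s$ and $v_0$, but not on the motion.

We first show that $R=R[u,0]=I+Q$ satisfies
$$\sup_{t<T}|Q(t)|_s\le C\quad\text{for each }s.\tag{3.7}$$
If $p=1$, let $\Phi$ be an orthogonal solution in $I+\mathcal S$ of $\Phi'(u)=K_u(1)\Phi(u)$ on the interval $U$. Then $R(t)=\Phi(u(t))\Phi(u(0))^*$, and (3.7) follows from compactness of $U_N$.

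In the Hölder case, apply (2.9) to
$$R(t)-R(t')=\sum_i\int_{t'}^tK_i(u)R\,\dot u_i\,d\tau.$$
On an interval $[t_0,t_0+\ell]\subset[0,T)$ with $\ell\le1$, in the norm $|\cdot|_s$, this gives
$$[R]_\alpha\le C\big(\sup|R|+\ell^\alpha[R]_\alpha\big),\qquad\sup|R|\le|R(t_0)|+\ell^\alpha[R]_\alpha.$$
For a uniformly small $\ell$ we obtain $\sup|R|\le2|R(t_0)|$. Iterating a bounded number of times proves (3.7).

Next use (3.5) with $\mu=1$, and put $q=Qy$. Since $\|y\|_0=r$, estimate (3.7) bounds $q$ in every Sobolev norm. In particular $y=v-q$ is bounded in $H^m$. By (2.2)–(2.4),
$$\frac12\frac d{dt}\|y\|_s^2=\big\langle B(y,y)+2B(q,y)+B(q,q)+VB(v,v),\ y\big\rangle_s\le C(1+\|y\|_s^2).$$
All terminal velocities of motions in $\mathcal C_N$ therefore lie in a closed set of the form
$$\{v\in\mathfrak g:\ \|v\|_s\le c_{N,s}\text{ for all }s\}.$$

Such a set has empty interior in each $M_u$. To see this, fix $v\in M_u$ and $s$. As $\Lambda$ is unbounded, there are $z_k\in\mathfrak g$ with $\|z_k\|_s\to0$ and $\|z_k\|_{s+1}\to\infty$. The points $r(v+P_uz_k)/\|v+P_uz_k\|_0$ of $M_u$ tend to $v$ in $H^s$ and are unbounded in $H^{s+1}$. Omitting $P_u$ gives the same conclusion in $\Sigma$. Both spaces are completely metrizable, so Baire's theorem yields the following.

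**Theorem 3.12 (On the optimality of the exponent and of the number of parameters).** *Assume Property 2.1 with $\Lambda$ unbounded, let $\xi$ be any smooth family, and fix $v_0\in\Sigma$. The velocities reachable from $v_0$, in any time, by motions with $u\in\bigcup_{\alpha>1/2}C^\alpha$ form a set that is meagre in $\Sigma$ and meets each $M_u$ in a meagre set. If $p=1$, the same holds for all motions. In both cases exact controllability fails.*

### 3.5 Approximate Controllability for Globally Spanning Families

Property 3.3 fails for a vane of small support, which has to travel in order to reach the whole fluid. We now keep Property 3.2 and assume only that the vectors $\xi(u)$, $u\in U$, span a dense subspace of $\mathfrak g$.

For a smooth path $\gamma:[0,1]\to U$, put $R_\gamma=R[\gamma,0](1)$. This does not depend on the parametrization, so paths may be taken constant near their ends. Let $\mathcal G$ be the closure in $I+\mathcal S$ of the group of $R_\gamma$ with $\gamma$ a loop at $u_0$. Put
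$$\mathfrak h=\{X\in\mathcal S:\ X^*=-X,\ e^{\tau X}\in\mathcal G\text{ for all }\tau\in\mathbb R\}.$$
The product and commutator formulas for exponentials, valid in each Banach algebra, show that $\mathfrak h$ is a closed Lie algebra.

Definition 3.6, applied to a constant path with $Z=0$, shows that $R_\gamma^*\mathfrak h_{\gamma(1)}R_\gamma\subset\mathfrak h$ whenever $\gamma(0)=u_0$. By (3.4), Lemma 2.2 applies to $\mathfrak h$ and $E_0(u_0)$. It gives an $\mathfrak h$-invariant subspace $E$ with $E\wedge E\subset\mathfrak h$.

Fix a path $\gamma$ starting at $u_0$, write $R_t=R[\gamma,0](t)$, and put
$$F_t=R_t^*\operatorname{span}\{\partial_i\xi(\gamma(t))\}.$$
Then $F_t\wedge F_t\subset\mathfrak h$ and $\dim F_t\ge2$. Invariance of $E$ forces either $F_t\subset E$ or $F_t\perp E$. Since $F_0\subset E$ and subspaces $F_t$ at nearby times are not orthogonal, $F_t\subset E$ for all $t$.

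Let $\ell$ be a continuous functional on $\mathfrak g$ that vanishes on $\xi(u_0)$ and on $E\cap\xi(u_0)^\perp$. The range of $\frac d{dt}R_t^*=-R_t^*K(\dot\gamma)$ lies in $F_t+\mathbb R\xi(u_0)$, so $\ell\circ R_t^*=\ell$. Therefore
$$\ell\big(\xi(\gamma(1))\big)=\ell\big(\xi(u_0)\big)=0.$$
As $\gamma$ is arbitrary, $\ell=0$. Hence $E\cap\xi(u_0)^\perp$ is dense in $\mathfrak g\cap\xi(u_0)^\perp$. It follows that $\mathcal G$ contains every plane rotation of that hyperplane, and so acts transitively on $M_{u_0}$.

Given two states, $s\ge m$ and $\varepsilon>0$, we can now find a path $\gamma$ from $u_0$ to $u_1$ with $\|R_\gamma v_0-v_1\|_s<\varepsilon$. Traverse it in time $\mu$. After rescaling time to $[0,1]$, the nonlinearity carries a factor $\mu$. Lemma 3.9, with $u_n=\gamma$, $A=0$ and $\mu_n\to0$, shows that the true motion ends within $\varepsilon$ of $v_1$ for all small $\mu$.

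To use a prescribed time $T$, freeze the steering at $u_1$. By the local estimates of Section 3.1 and (2.2), there is $\tau>0$ such that every solution starting within $\varepsilon/2$ of $v_1$ in $H^{s+m}$ stays within $\varepsilon$ in $H^s$ for time $\tau$. Alternate fast returns to this $H^{s+m}$ neighbourhood with rests of length $\tau$, making each return shorter than the time remaining. After finitely many steps, $T$ falls in a rest. This establishes the next theorem.

**Theorem 3.13 (On approximate controllability).** *Assume Properties 2.1 and 3.2, and suppose that $\xi(U)$ spans a dense subspace of $\mathfrak g$. For all $(u_0,v_0),(u_1,v_1)\in M$, $T>0$, $s$ and $\varepsilon>0$, there is a smooth motion from $(u_0,v_0)$ with $u(T)=u_1$ and $\|v(T)-v_1\|_s<\varepsilon$.*

**Remark 3.14 (On simultaneous control).** Suppose also that $\dim\mathfrak g=\infty$. Two finite families in $M_{u_0}$ with the same Gram matrix are related by a product of plane rotations. One sufficiently fast steering loop therefore carries each member of the first family close to its partner in the second. For instance, a single loop approximately reverses finitely many given flows at once.

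## 4 Suslov's Control Problem for Ideal Fluid Motion

### 4.1 Derivation of the Equations for a Fluid with a Vane

Let the fluid fill $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with $d=2,3$. Take for $H^0$ the divergence-free $L^2$ fields, and put $\Lambda=(1-\Delta)^{1/2}$. With $\mathbb P$ the Leray projection, set
$$B(v,w)=-\tfrac12\mathbb P(v\cdot\nabla w+w\cdot\nabla v).$$
Property 2.1 holds with $m=3$. Relations (2.1)–(2.3) follow from Leibniz's rule, the embedding $H^{s+3}\subset W^{s+1,\infty}$, and the identity $\int(v\cdot\nabla z)\cdot z\,dx=0$. Relation (2.4) follows from the classical estimate [22, Chapter 3]
$$|\langle v\cdot\nabla v,v\rangle_s|\le C_s\|\nabla v\|_\infty\|v\|_s^2.$$

For a real profile $\rho\in H^\infty$, put
$$\tilde\xi=\mathbb P\big(\rho(\cdot-c)\,\nu\big),\qquad\widehat{\tilde\xi}(k)=e^{-ik\cdot c}\hat\rho(k)\,\Pi_k\nu.\tag{4.1}$$
Here $\Pi_k$ is the projection onto $k^\perp$. With $\xi=\tilde\xi/\|\tilde\xi\|_0$, equation (3.1) is (1.1), up to a rescaling of $\lambda$.

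We let the normal run along the curve
$$\nu(\phi)=(\cos\phi,\sin\phi)\quad(d=2),\qquad\nu(\phi)=(\cos\phi,\sin\phi,\sin3\phi)\quad(d=3).\tag{4.2}$$
The vectors $\nu,\nu'$ are always independent, and the values of $\nu$ span $\mathbb R^d$. Since $\nu(\phi+\pi)=-\nu(\phi)$, every velocity field satisfies the constraint for some $\phi$, whatever the centre.

### 4.2 Exact Controllability with a Gaussian Vane

Fix any $\sigma>0$, and take
$$\hat\rho(k)=e^{-\sigma^2|k|^2},\qquad c(\theta)=\big(\sin(\sqrt j\,\theta)\big)_{j=1}^d,\qquad u=(\theta,\phi)\in\mathbb R^2.\tag{4.3}$$
The irrationality of $\sqrt2$ implies that $c'$ never vanishes. By Kronecker's theorem, the image of $c$ is dense in $[-1,1]^d$.

**Verification of Property 3.2.** After division by $e^{-ik\cdot c}\hat\rho(k)$, the Fourier transforms of $\tilde\xi$, $\partial_\phi\tilde\xi$ and $\partial_\theta\tilde\xi$ become
$$\Pi_k\nu,\qquad\Pi_k\nu',\qquad-i(k\cdot c')\Pi_k\nu.\tag{4.4}$$
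Separating real and imaginary parts shows that they are independent over $\mathbb R$.

The corresponding symbol of $\partial_\theta^2\tilde\xi$ is $\big(-(k\cdot c')^2-ik\cdot c''\big)\Pi_k\nu$. The symbols of the other second derivatives grow at most linearly. Choose $k_0\in\mathbb Z^d$ with $k_0\cdot c'\ne0$ and $\Pi_{k_0}\nu\ne0$. Since $g^{\theta\theta}>0$, the symbol of $\sum g^{ij}\partial_i\partial_j\tilde\xi$ grows quadratically along the multiples of $k_0$. It is therefore not a combination of (4.4), and $h\ne0$.

**Verification of Property 3.3.** Let a continuous functional $\ell$ on $\mathfrak g$ annihilate all derivatives of $\tilde\xi$ at one point. The functional $\ell\circ\mathbb P$ is represented by a vector distribution $w\in H^{-s}$ for some $s$, and
$$\ell\big(\tilde\xi(\theta,\phi)\big)=\nu(\phi)\cdot(\rho*w)(c(\theta)).$$
The field $\rho*w$ is real analytic, so this function vanishes on all of $\mathbb R^2$. Hence $\rho*w$ vanishes on the image of $c$, then on the cube by continuity, and then everywhere by analyticity. As $\hat\rho$ has no zeros, $w=0$ and $\ell=0$. The Hahn-Banach theorem gives the required density.

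Theorems 3.10 and 3.12 now apply and give the following.

**Theorem 4.1 (On the exact controllability of an ideal fluid).** *Consider (1.1) on $\mathbb R^d$ or $\mathbb T^d$, $d=2,3$, with the vane (4.2)–(4.3). Let $v_0,v_1\in H^\infty$ be divergence-free with $\|v_0\|_{L^2}=\|v_1\|_{L^2}>0$, and let $T>0$.*

1. *There are inputs $\theta,\phi\in C^{1/2}([0,T])\cap C^\infty([0,T))$ and a solution $v\in C([0,T];H^\infty)$, classical for $t<T$, with $v(0)=v_0$ and $v(T)=v_1$. The initial and terminal inputs may be any values compatible with the constraint. The tracking statements of Theorem 3.10 also hold.*
2. *The velocities reachable from $v_0$ by motions with inputs of Hölder exponent greater than $1/2$ form a meagre subset of the $H^\infty$ energy sphere.*

**Remark 4.2 (On global smooth solutions).** The proof does not assume global regularity of the Euler equations. Run the induction of Section 3.3 on the intervals $[j,j+1]$ with a constant desired state. For every nonzero divergence-free $v_0\in H^\infty$, this produces smooth steering on $[0,\infty)$ under which the solution exists for all time and stays as close to $v_0$ as desired in a given $H^s$ norm. In three dimensions, too, the vane can keep the flow smooth without doing work.

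### 4.3 Approximate Controllability with an Arbitrary Profile

Now let $\rho\in H^\infty$ be general and leave the centre free, so that $u=(c,\phi)$ and $p=d+1\ge3$. Suppose that
$$\hat\rho\ne0\text{ almost everywhere on }\mathbb R^d,\quad\text{or, for the torus, everywhere on }\mathbb Z^d.\tag{4.5}$$

As in (4.4), the symbols $\Pi_k\nu$, $\Pi_k\nu'$ and $-ik_j\Pi_k\nu$, $j=1,\dots,d$, are independent over $\mathbb R$. This gives Property 3.2. If a functional represented by $w$ annihilates every $\tilde\xi$, then $\overline{\hat\rho}\,\hat w=0$, so $w=0$. Theorem 3.13 therefore applies. On $\mathbb R^d$, condition (4.5) holds for every nonzero $\rho\in C_c^\infty$, because $\hat\rho$ is entire.

Conversely, suppose that $\hat\rho(k)=0$ for some $k\in\mathbb Z^d$ on the torus. Put $z=b\cos(k\cdot x)$, with $b\perp k$ and $\|z\|_0=1$. Then $z$ is orthogonal to every reaction force, so (2.5) gives $|\frac d{dt}\langle v,z\rangle|\le Cr^2\|z\|_m$ for all steering. The state $rz$ cannot be brought near $-rz$ in a short time. We summarize these facts as follows.

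**Theorem 4.3 (On vanes of arbitrary profile).** *Consider (1.1) with $d=2,3$, $\rho\in H^\infty$, a free centre, and the normal (4.2).*

1. *If (4.5) holds, smooth steering gives approximate controllability between divergence-free $H^\infty$ fields of equal nonzero energy, in every $H^s$ norm and in every positive time. On $\mathbb R^d$ this includes every nonzero $\rho\in C_c^\infty$.*
2. *On $\mathbb T^d$, condition (4.5) is also necessary for this conclusion.*

## 5 Conclusions

The number of inputs needed for constraint control does not grow with the dimension of the system. Under the energy estimates of Property 2.1, a suitable two-parameter family of scalar constraints controls the velocity exactly on each nonzero energy level. When $\Lambda$ is unbounded, as it is for the fluid, two parameters are also necessary, and $1/2$ is the largest Hölder exponent for which exact controllability holds.

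Our controls have no prescribed bound on their speed or on the reaction force. Exact controllability of the fluid is proved for a Gaussian profile, while for compactly supported profiles only approximate controllability is established. Theorem 3.12 rules out exact controllability at bounded steering speed. Whether a fluid is approximately controllable in long time under such a bound is left open.
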